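# Recurrence Gives Tanh Networks No Long-Run Advantage on Compact, Controllable, Locally Invertible Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent neural networks (RNNs) in state space form approximate open dynamical systems on every finite time horizon [1]. We ask what remains of this on an infinite horizon. Consider a controllable, locally invertible analytic system on a compact connected manifold without boundary, driven by i.i.d. inputs with a positive density on a connected open set. We prove that the best long-run mean square error of tanh RNNs, of any size and with any weights and any continuous readout, equals that of feedforward networks reading a finite input window. Such a system can therefore be approximated in the long run exactly when its output forgets the initial state. If its transition maps preserve a common probability measure, no network beats a constant. No stability or genericity is assumed of the network.

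## 1 Introduction

An RNN carries a state from one time step to the next, so its output can depend on the whole input history. A feedforward network sees only a fixed window of that history.

Schäfer and Zimmermann [1] showed that RNNs with any continuous sigmoid approximate open dynamical systems up to a given finite time. Approximation for all time was later obtained for targets with fading memory or a contraction property, by Grigoryeva and Ortega [2], Hanson and Raginsky [3], and Bishop [4]. These targets forget their past, so a finite window also serves for them. This leaves the question whether recurrence helps on targets that do not forget.

The known negative answers restrict the network. Miller and Hardt [5] replace contractive RNNs by feedforward networks, and [6] extends this to incrementally stable ones. Maass and Sontag [7] show that Gaussian internal noise leaves only finite memory. The closest result is the inverse theorem of Wang, Li, and Li [8] for continuous-time RNNs. It shows that a decaying memory must decay exponentially, provided the approximating networks have uniformly bounded weights and are stable under weight perturbations. Ságodi et al. [9] study how perturbations destroy continuous attractors. None of these results excludes a noise-free network with finely tuned weights.

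In this paper we allow every tanh network and determine the optimal long-run error for the systems described in the abstract. We first fix the setting (sec. 2) and recall three classical results (sec. 3). Then we show that the inputs can move the state of the system in every direction while the state of the network stays fixed (sec. 4). From this we derive the error formula, and show by examples that it fails for discontinuous readouts and for some other sigmoids (sec. 5). A summary follows (sec. 6).

## 2 Open Dynamical Systems and RNNs on an Infinite Horizon

We consider the open dynamical system

$$x_{t+1}=g(x_t,u_t)\qquad\text{with output } h(x_t).\tag{1}$$

For a word $w=(u_0,\dots,u_{t-1})$ we write $x_t=g_w(x_0)$. Analytic always means real-analytic.

**Definition 1.** *The system is admissible if the following conditions hold.*

- **(A1)** *The state space $X$ is a compact connected analytic submanifold of a Euclidean space, without boundary and of dimension $J\ge1$. The input set $U\subset\mathbb R^I$ is open and connected, $g:X\times U\to X$ is analytic, and $h:X\to\mathbb R^n$ is continuous.*
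- **(A2)** *Every $g(\cdot,u)$ is a local diffeomorphism.*
- **(A3)** *For all $x,x'\in X$ there is a word $w$ with $g_w(x)=x'$.*
- **(A4)** *The inputs are i.i.d. in $U$, with a density that is positive on $U$.*

**Remark 1.** There is an $\ell$ such that, for all $x$ and all $t\ge\ell$, the map $w\mapsto g_w(x)$ has rank $J$ almost everywhere on $U^t$. Indeed, for given $x$, (A3) and Sard's theorem provide a word at which the rank is $J$. This persists for nearby $x$ and, by (A2), when inputs are appended. Compactness and analyticity give the claim.

The networks have the form

$$s_{t+1}=\tanh(As_t+Bu_t-\theta),\qquad y_t=C(s_t),\tag{2}$$

with $s_t\in S=[-1,1]^N$ and a continuous readout $C:S\to\mathbb R^n$. This includes the linear readout of [1]. An affine change of variables also covers the logistic sigmoid. We write $s_t=F_w(s_0)$.

**Definition 2.** *The long-run error of a network is*

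$$\mathcal E=\liminf_{T\to\infty}\frac1T\sum_{t<T}|y_t-h(x_t)|^2 .$$

*For a stationary law $\nu$ of $x_t$ and a random input word $w$ of length $k$, put*

$$h_k(w)=\int h(g_wx)\,d\nu(x),\qquad V_k=\mathbb E\int|h(g_wx)-h_k(w)|^2\,d\nu(x).$$

In the stationary regime, $V_k$ is the least mean square error of any function of the last $k$ inputs. It therefore decreases to a limit $V$, the *feedforward error*. We will see that $\nu$ is unique.

## 3 Results on Exponentials, Stationary Measures, and Loop Spaces

**Theorem 1 (Ax [10]).** *Let $y_1,\dots,y_p$ be complex-valued analytic functions on a connected open subset of $\mathbb R^m$, no nontrivial rational combination of which is constant. Then the transcendence degree of $\mathbb C(y_1,\dots,y_p,e^{y_1},\dots,e^{y_p})$ over $\mathbb C$ is at least $p$ plus the generic rank of the Jacobian of $(y_1,\dots,y_p)$.*

For the next theorem, extend the inputs by an independent past $\omega=(\dots,u_{-2},u_{-1})$. We write $\omega w$ for concatenation and $\omega_t=\omega u_0\cdots u_{t-1}$. Part (i) combines Breiman's law of large numbers with the ergodic theorem, and part (ii) goes back to Furstenberg.

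**Theorem 2 ([11,12,13]).** *Consider a chain $Y_{t+1}=F(Y_t,u_t)$ on a compact metric space, with continuous $F$ and i.i.d. inputs.*

*(i) From every initial point, almost surely all weak limit points of the empirical measures $\frac1T\sum_{t<T}\delta_{Y_t}$ are stationary. Every stationary law is a mixture of ergodic ones. If $\mu$ is ergodic, the empirical measures converge to $\mu$ almost surely from $\mu$-almost every point.*

*(ii) Let $\mu$ be stationary and let $\mu^t_\omega$ be its image under the last $t$ inputs of $\omega$. Almost surely $\mu_\omega^t$ converges weakly to a law $\mu_\omega$, with*

$$\mathbb E[\mu_\omega\mid u_{-t},\dots,u_{-1}]=\mu^t_\omega,\qquad F_w\mu_\omega=\mu_{\omega w}.$$

*If $Y_0$ is drawn from $\mu_\omega$, then $(\omega_t,Y_t)$ is stationary, and it is ergodic if $\mu$ is.*

**Theorem 3 (Serre [14]).** *The loop space of a simply connected closed manifold of positive dimension has nonzero rational homology in infinitely many degrees.*

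A known consequence is that a submersion $Y\to\Gamma$ between closed connected manifolds, with $\dim\Gamma\ge1$, is never null-homotopic. Otherwise it lifts to the universal cover of $\Gamma$. The lift has open and compact image, so we may assume that $\Gamma$ is simply connected. By Ehresmann's theorem the map is a fibre bundle. Its compact fibre then has the homotopy type of $Y\times\Omega\Gamma$, which contradicts theorem 3. We need the following variant.

**Corollary 1.** *Let $Y$ be a closed connected analytic manifold, $H$ a real affine space, and $b:Y\to H$, $\Phi:H\to\mathbb R^p$ analytic maps. If $r\ge1$ and $\Phi$ has rank at most $r$ everywhere, then $\Phi\circ b$ cannot have rank $r$ everywhere.*

*Proof.* Suppose it does. The germs of $r$-dimensional analytic submanifolds of $\mathbb R^p$, with the usual topology of germs, form a space that is locally Euclidean and, by the identity theorem, Hausdorff. The map $\Phi\circ b$ lifts to a submersion into this space. Its image $\Gamma$ is a closed connected $r$-manifold. Hence $Z=\Phi(b(Y))$ is, near each of its points, a finite union of analytic $r$-manifolds, its branches, and their germs are the points of $\Gamma$.

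Near a point of $b(Y)$, the map $\Phi$ has constant rank $r$ and the same image germ as $\Phi\circ b$. So $\Phi^{-1}(Z)$ has nonempty interior. Let $\zeta$ lie in the closure of this interior. A small connected neighbourhood of $\zeta$ has an open part that is mapped into a single branch, so by analyticity all of it is. Since $H$ is connected, this holds at every $\zeta\in H$.

The germ of this branch at $\Phi(\zeta)$ is unique, because $\Phi$ has rank $r$ on a dense set. Thus $\Phi$ lifts continuously to $\Gamma$. The submersion $Y\to\Gamma$ then factors through the contractible space $H$, which is impossible. q. e. d.

## 4 Rank Theorem for Unfolded Networks

We unfold the RNN in time and allow its weights to vary from layer to layer.

**Definition 3.** *An unfolded network is a sequence*

$$z_k=A_ks_k+B_ku_k-\theta_k,\qquad s_{k+1}=\tanh z_k\qquad(k\ge0),$$

*with $s_0=0$ and layers of bounded dimension. The neurons of layer $k$ are the components of $z_k$, regarded as functions on $U^{k+1}$. The network is reduced if no neuron is constant and no two neurons of a layer agree up to sign. A subnetwork is a set of neurons that contains, with each neuron, all those that feed it with nonzero weight.*

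An RNN with a given initial state is an unfolded network. Every network can be reduced by moving constant neurons into the thresholds and merging duplicates. Let $H_k$ be the affine hull of the values of $z_k$.

The next lemma says that different layers can be varied independently in any polynomial identity. The independence property in part (b) is familiar from the identifiability results of Sussmann [15] and Fefferman [16], and the pole argument follows the latter.

**Lemma 1.** *(a) If a polynomial in $u_0,\dots,u_T,s_1,\dots,s_T$ vanishes for all inputs, then it vanishes at $(v_0,\dots,v_T,\tanh\zeta_0,\dots,\tanh\zeta_{T-1})$ for all $v_k\in\mathbb R^I$ and $\zeta_k\in H_k$.*

*(b) In a reduced network, for each $k\ge1$, the components $s_k^j$ and the constant $1$ are linearly independent over $\mathbb R$. So are the slopes $1-(s_k^j)^2$.*

*Proof.* (a) Choose rational combinations $y_k=(y_k^1,\dots,y_k^{p_k})$ of the neurons of layer $k$ that form a basis of their rational span modulo constants. After scaling, $z_k=c_k+m_ky_k$ with a real vector $c_k$ and an integer matrix $m_k$. Then $s_{k+1}$ is a rational function of the $e^{2y_k^l}$.

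Assume inductively that the components of $y_0,\dots,y_{T-1}$ are jointly independent over $\mathbb Q$ modulo constants. Apply theorem 1 to the $2y_k^l$ together with the $I(T+1)$ components of $iu$. The transcendence degree is at least $\sum_{k<T}p_k+2I(T+1)$. The field in question is generated by exactly this many functions, namely the components of $u$, $e^{iu}$ and $e^{2y}$. These are therefore algebraically independent.

A polynomial identity thus survives when the $u_k$ and $y_k$ are replaced by arbitrary real vectors. Since $H_k\subset c_k+m_k\mathbb R^{p_k}$, this proves (a) for $T$.

A relation $\sum_{k\le T}\lambda_k\cdot z_k=\mathrm{const}$ is an affine identity in $u_0,\dots,u_T,s_1,\dots,s_T$. By (a) its terms can be varied separately, so each is constant. This continues the induction.

(b) By (a), a linear relation holds along every line in $H_{k-1}$. On a generic line the neurons are $\alpha_j\tau+c_j$ with $\alpha_j\neq0$, and they are distinct up to sign. Among those with nonzero coefficient choose one with largest $|\alpha_j|$. Its term has a pole at $\tau=(i\pi/2-c_j)/\alpha_j$, and no other term has one there. This is a contradiction. q. e. d.

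**Theorem 4 (Rank Theorem).** *Assume (A1)–(A3). For every unfolded network and every $x_0\in X$ there is a $T$ such that, almost everywhere on $U^T$,*

$$\operatorname{rank}\frac{\partial(s_T,x_T)}{\partial u}=\operatorname{rank}\frac{\partial s_T}{\partial u}+J .$$

*Proof.* Assuming the contrary, we construct a smallest network that shares as much information with the system as possible. Its uniqueness makes it a global object on $X$, and this will contradict corollary 1.

Let $\mathbb F$ be the field of quotients of analytic functions of finitely many inputs. Unless a point is specified, ranks are generic ranks, that is, ranks over $\mathbb F$. Let $\Sigma_T$ and $\Xi_T$ be the $\mathbb F$-spans of the components of $ds_T$ and $dx_T$, where $d$ acts on the inputs. Put $Q_T=\Sigma_T\cap\Xi_T$.

For $\ell\le k\le T$, *truncation at $k$* deletes all $du_t$ with $t\ge k$. By the chain rule it maps $\Sigma_T$ into $\Sigma_k$. By (A2) and remark 1 it maps $\Xi_T$ bijectively onto $\Xi_k$. So $\dim Q_T$ is nonincreasing for $T\ge\ell$. Call its limit $q$. The theorem asserts that $q=0$.

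Suppose that the maximum $q^*\le J$ of $q$, over all networks and initial states, is positive. Call a network with its initial state *full* if $q=q^*$.

We also need the following observation. The forms in $\Sigma_T$ that involve only $du_0,\dots,du_{k-1}$ make up a space that decreases with $T\ge k$. Its limit increases with $k$ and has bounded dimension, so it is constant from some $k=t_0$ on. Equivalently,

$$\operatorname{rank}\frac{\partial s_T}{\partial u_{\ge k}}=\operatorname{rank}\frac{\partial s_T}{\partial u_{\ge t_0}}\qquad\text{for each }k\ge t_0\text{ and all large }T.\tag{3}$$

Call the network *renewing* if $t_0=0$ is possible, that is, if all these limit spaces vanish. Subnetworks of a renewing network are renewing.

Finally, a *family* over a connected open set $O\subset X$ is a network whose thresholds depend analytically on the initial state $x\in O$. Outside a null set of $x$, all ranks and all coincidences between neurons are the generic ones. We attribute the properties of these members to the family. A family is reduced by merging duplicates and absorbing the neurons that do not depend on the inputs.

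**Step 1: Every $y\in X$ has a neighbourhood with a full, renewing, reduced family.**

Take a full network with initial state $x_0$. Freezing its first $t$ inputs at a word $w$ gives a network with initial state $g_w(x_0)$. For almost every $w$, all ranks with respect to the remaining inputs keep their generic values. Call these words typical.

Deleting $du_0,\dots,du_{t-1}$ is injective on $\Xi_T$ for $T\ge t+\ell$. So the network frozen at a typical word is full. By (3) it is renewing if $t\ge t_0$.

By remark 1, (A2) and (A3), some word of length $t\ge t_0$ steers $x_0$ to $y$ and is a regular point of $w\mapsto g_w(x_0)$. This map therefore has an analytic section over a connected neighbourhood of $y$ that passes through a typical word. Freezing along the section gives a family. Its generic ranks are those at the typical word, since these are the largest possible. It remains to reduce the family.

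**Step 2: Let $\mathcal N,\mathcal M$ be full reduced networks with the same initial state, and let $\mathcal N$ be renewing. Then their common neurons, up to sign, form a full subnetwork.**

Place the two networks side by side and merge duplicates. By lemma 1(b), a common neuron has the same incoming weights in both. So $\mathcal N$, $\mathcal M$ and $\mathcal N\cap\mathcal M$ are subnetworks of the merged network. In this step $s$, $z$ and $t_0$ refer to the merged network.

Choose $k$ large and then $T$ large. By maximality of $q^*$, the space $Q_T$ is the same for $\mathcal N$, $\mathcal M$ and the merged network. Any $\xi\in Q_T$ can thus be written as

$$\xi=p\,ds_T=p'\,ds_T,$$

with row vectors $p$ supported on $\mathcal N$ and $p'$ on $\mathcal M$. Put $M=\partial s_T/\partial s_k$. Then $pM$ is supported on $\mathcal N$, $p'M$ is supported on $\mathcal M$, and the truncation of $\xi$ at $k$ is $pM\,ds_k$.

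The vector $p-p'$ lies in the left kernel of $\partial s_T/\partial u_{\ge k}$. The entries of this matrix and of $M$ are polynomials in $s_{k+1},\dots,s_T$. So the kernel has a basis of vectors $\gamma$ with such entries. By (3), each of them satisfies

$$\sum_j(\gamma M)_j\,\bigl(1-(s_k^j)^2\bigr)\,\frac{\partial z_{k-1}^j}{\partial u_t}=0\qquad(t_0\le t<k).$$

The last factor is a polynomial in $s_1,\dots,s_{k-1}$. By lemma 1(a) we may vary $s_k$ alone, and by lemma 1(b) every summand vanishes. By linearity the same holds with $p-p'$ in place of $\gamma$.

Consequently the form

$$\sum_{j\in\mathcal N\setminus\mathcal M}(pM)_j\,ds_k^j$$

involves only $du_0,\dots,du_{t_0-1}$. It is zero, because $\mathcal N$ is renewing and $k$ is large. So the truncation of $Q_T$, which has dimension $q^*$, lies in the space $Q_k$ of $\mathcal N\cap\mathcal M$. This holds for all large $k$.

**Step 3: There is a canonical family on all of $X$.**

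Take a family from step 1. Fullness means $\dim Q_T\ge q^*$ for all $T\ge\ell$, and each of these conditions concerns one finite layer. So the intersection of a chain of full subfamilies is full, and there is a minimal one. We call it a *core*.

Generic ranks do not change when the domain shrinks. By step 2 and minimality, every neuron of a core therefore occurs, up to sign, in every full family over any connected open part of its domain. In particular, two cores agree on each component of their overlap, up to the order and signs of the neurons. The number $N_k$ of neurons in layer $k$ is thus the same for all cores. From now on $z_k(x;u_0,\dots,u_k)$ denotes a layer of a core.

Freeze the first input of a core at $a\in U$ and use $g_a(x)$ as a local parameter. For almost every $a$ this gives a full family, as in step 1. It contains the core at $g_a(x)$, so $N_k\le N_{k+1}$. Since $N_k$ is bounded, it is constant from some index $m$ on.

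For $k\ge m$ the containment is then an equality:

$$z_{k+1}(x;a,v)=P\,z_k(g_a(x);v),$$

where $P$ is a signed permutation matrix. Near any given $(x,a)$, one of the finitely many $P$ works for a set of $a$ of positive measure, and hence for all nearby $(x,a)$ by analyticity. Iterating, we obtain near every point, with a suitable $P$,

$$z_k(x;u_0,\dots,u_k)=P\,z_m(x_{k-m};u_{k-m},\dots,u_k)\qquad(k\ge m).\tag{4}$$

**Step 4: The contradiction.**

Put $k=m+\ell$ and $T=k+\ell+m+1$. By (4), the layers from $k$ on are locally functions of $x_\ell$ and $u_{\ge\ell}$. Near a regular word, a small change of $x$ has the same effect on $x_\ell$ as a small change of the first $\ell$ inputs. So an analytic identity between finitely many of these layers and inputs that holds for one $x$ holds on the whole domain of the core. In particular, the hull $H_k$ and the thresholds $\theta_j$, $j>k$, do not depend on $x$ there.

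Let $r$ be the largest rank of $\partial z_m/\partial x$ on $X\times U^{m+1}$. Fullness implies that arbitrarily late layers depend on the first $\ell$ inputs, so $r\ge1$ by (4). We claim that

$$\operatorname{rank}\,\partial z_T/\partial x=r\quad\text{at every point.}\tag{5}$$

By (4) the rank is at most $r$. It cannot increase at later layers, since their thresholds are constant. By (A2), (A3) and (4), some continuation of the inputs makes it equal to $r$ at a later layer. This proves (5).

Now fix one core and one $x$ in its domain, and put

$$Z=\frac{\partial z_k}{\partial(u_0,\dots,u_k)},\qquad M=\frac{\partial z_T}{\partial z_k},\qquad W=\frac{\partial z_T}{\partial(u_{k+1},\dots,u_{k+\ell})}.$$

By (4), the matrix $(W,MZ)$ has rank at most $r$. By (5) and remark 1, $W$ has generic rank $r$.

The entries of $Z$ are polynomials in $s_1,\dots,s_k$, while those of $M$ and $W$ are polynomials in $s_{k+1},\dots,s_T$. By lemma 1(a), the rank bound persists when $Z$ is evaluated at any other input word. The columns of all these values of $Z$ span the direction space of $H_k$. Hence $M$ has rank at most $r$ on that space.

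Fix the inputs. Let $\Phi(\zeta)$ be the value of layer $T$ when layer $k$ is set to $\zeta\in H_k$. Applying lemma 1(a) to the affine equations of the hulls shows successively that each later layer $j$ stays in $H_j$. Applying it to the minors of $M$ on the direction space then shows that $\Phi$ has rank at most $r$ on all of $H_k$.

The choices of order and signs for layers $k$ and $T$ of the cores form a finite covering space of $X$. Let $Y$ be the component containing our fixed choice. It is a closed manifold on which $z_k$ and $z_T$ are globally defined. By analytic continuation, $z_k\in H_k$ and $z_T=\Phi(z_k)$ on all of $Y$. Together with (5), this contradicts corollary 1. q. e. d.

## 5 Inverse Approximation Theorem for RNNs

Theorem 4 concerns derivatives and gives no error bound by itself. Indeed, remark 2 below shows that the state of a network can determine that of the system to high accuracy forever. The bound comes from applying theorem 4 in the stationary regimes of the network.

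**Theorem 5 (Inverse Approximation Theorem).** *An admissible system has a unique stationary law $\nu$. Let $V$ be its feedforward error.*

*(a) For every RNN of the form (2) and all initial states $s_0,x_0$, we have $\mathcal E\ge V$ almost surely.*

*(b) For every $\varepsilon>0$ there is a network (2) without feedback loops and with linear readout whose time-averaged squared error converges almost surely to a limit below $V+\varepsilon$.*

*Proof.* Let $\lambda$ be an ergodic stationary law of the chain $(s_t,x_t)$, with marginals $\mu$ and $\nu$. For an infinite input sequence $u$, let $L(s,x,u)$ be $1$ if the empirical measures from $(s,x)$ converge to $\lambda$, and $0$ otherwise. Put $\rho(s,x)=\mathbb E\,L(s,x,u)$.

Then $\rho=1$ holds $\lambda$-almost everywhere. From every initial pair, $\rho(s_t,x_t)$ is a martingale that converges almost surely to $L$. The first four steps show that $\rho(s,\cdot)\equiv1$ for $\mu$-almost every $s$. In other words, the long-run statistics do not depend on where the system starts.

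**Step 1: $\rho(s,\cdot)$ is continuous for every $s$.**

We adapt the standard passage from a rank condition to smoothing of a Markov chain [17, ch. 7]. Fix $(s,x)$ and take $T$ from theorem 4. Near almost every word there are coordinates $(a,b,e)$ on $U^T$ in which $s_T$ depends only on $a$, and $x_T=b$ in a chart of $X$.

If $x$ is replaced by a nearby $x'$, then $s_T$ is unchanged and the final state of the system becomes some $\beta(a,b,e,x')$. The substitution $(a,b,e)\mapsto(a,\beta,e)$ tends to the identity in $C^1$ as $x'\to x$. Since $\rho$ is bounded, the integral

$$\int\rho(F_ws,g_wx')\,\chi(w)\,dw$$

is continuous at $x'=x$ for every continuous $\chi$ with compact support in the coordinate box. Finite sums of such $\chi$ approximate the input density in $L^1$, and for that density the integral is $\rho(s,x')$. This proves continuity.

For $i\in\{0,1\}$ let $G_i(s)$ be the closed set $\{x:\rho(s,x)=i\}$. The martingale property, applied to a countable dense subset, gives

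$$g_w(G_i(s))\subset G_i(F_ws)\qquad\text{for every }s\text{ and almost every }w.\tag{6}$$

If $x\in G_i(s)$, then in each box $\rho(s_T(a),b)=i$ for almost all $(a,b)$, and hence for almost every $a$ and all $b$. So $x_T$ is almost surely an interior point of $G_i(s_T)$. By (6) and (A2),

$$x_0\in G_i(s_0)\ \Longrightarrow\ x_t\in\operatorname{int}G_i(s_t)\ \text{ almost surely for all large }t.\tag{7}$$

**Step 2: A gap.**

The law $\mathbb E[\mu_\omega\times\nu_\omega]$ is stationary. Under it, $\rho(s_t,x_t)$ has a fixed distribution and converges to $L$, so $\rho\in\{0,1\}$ almost everywhere. By (7) and stationarity,

$$x\in\operatorname{int}G_0(s)\cup\operatorname{int}G_1(s)\quad\text{for almost every }\omega\text{ and }(\mu_\omega\times\nu_\omega)\text{-almost every }(s,x).\tag{8}$$

Let $K_\omega$ be the support of $\nu_\omega$. For $\mu_\omega$-almost every $s$, the restriction of $\rho(s,\cdot)$ to $K_\omega$ is continuous with values in $\{0,1\}$. A compact metric space carries only countably many such functions. Therefore

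$$\pi(\omega,s)=\mu_\omega\{s':\rho(s',\cdot)=\rho(s,\cdot)\text{ on }K_\omega\}$$

is positive almost surely. From (6) and $K_{\omega w}=g_w(K_\omega)$ we get $\pi(\omega w,F_ws)=\pi(\omega,s)$ almost surely. As a marginal of $\lambda$, the law $\mu$ is ergodic. So $\pi$ equals a constant $c>0$.

It follows that

$$D_\omega(x,x')=\int|\rho(s,x)-\rho(s,x')|\,d\mu_\omega(s)$$

takes no value in $(0,c)$ on $K_\omega\times K_\omega$.

**Step 3: The gap extends to almost all pairs of states.**

Put

$$\Delta(x,x',u)=\int|L(s,x,u)-L(s,x',u)|\,d\mu(s).$$

Define $\Delta_\omega$ in the same way with $\mu_\omega$, and define $D^t_\omega$ like $D_\omega$ with $\mu^t_\omega$. Let $x_t,x'_t$ be the trajectories from $x,x'$ under the same inputs. By theorem 2(ii) and dominated convergence, almost surely

$$D_{\omega_t}(x_t,x_t')\to\Delta_\omega,\qquad D^t_{\omega_t}(x_t,x_t')\to\Delta .$$

The function $D^t_\omega$ is the conditional expectation of $D_\omega$ given the last $t$ inputs. Martingale convergence in the separable Banach space $C(X\times X)$ gives $\mathbb E\|D_\omega-D^t_\omega\|_\infty\to0$. Since $\omega_t$ has the law of $\omega$, we obtain

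$$\Delta_\omega(x,x',u)=\Delta(x,x',u)\quad\text{almost surely, for every pair }x,x'.\tag{9}$$

Let $\psi$ be continuous, positive on $(0,c)$ and zero elsewhere. Since $\nu^t_\omega\to\nu_\omega$ weakly, step 2 yields

$$\mathbb E\iint\psi(\Delta)\,d\nu\,d\nu=\lim_{t\to\infty}\mathbb E\iint\psi(D_\omega)\,d\nu^t_\omega\,d\nu^t_\omega=\mathbb E\iint\psi(D_\omega)\,d\nu_\omega\,d\nu_\omega=0 .$$

So for $(\nu\times\nu)$-almost every pair, $\Delta\notin(0,c)$ almost surely.

**Step 4: $\rho(s,\cdot)$ is constant.**

Call a nonempty open set $O\subset X$ *settled* if, with positive probability in $\omega$,

$$\mu_\omega\{s:O\subset G_0(s)\text{ or }O\subset G_1(s)\}>1-c .$$

By (8) and Fubini's theorem, some member $O$ of a countable base of $X$ is settled. Given $y\in X$, steer a point of $O$ to $y$. By (A2) there is a neighbourhood $O'$ of $y$ with $O'\subset g_w(O)$ for all $w$ in a nonempty open set of words. By (A4), (6) and $\mu_{\omega w}=F_w\mu_\omega$, the set $O'$ is settled. So the settled sets cover $X$.

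Let $x,x'$ lie in one settled set. For a set of pasts of positive probability, $\Delta_\omega<c$ for almost every $u$. Since $\Delta$ does not depend on $\omega$, (9) gives $\Delta<c$ almost surely. By step 3, $\Delta=0$ almost surely for $(\nu\times\nu)$-almost all such pairs. For them,

$$\int|\rho(s,x)-\rho(s,x')|\,d\mu(s)\le\mathbb E\,\Delta=0 .$$

The support of $\nu$ is invariant under all inputs, so it is $X$ by (A3). The left-hand side is thus a continuous pseudometric that vanishes locally. As $X$ is connected, it vanishes identically. Hence $\rho(s,\cdot)$ is constant for $\mu$-almost every $s$. The constant is $1$, because $\rho=1$ holds $\lambda$-almost everywhere.

**Step 5: The lower bound.**

Applied to the network without neurons, step 4 shows that the empirical measures of $x_t$ converge almost surely, from every initial state, to any given ergodic stationary law. So $\nu$ is unique.

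For a general network, draw $s_0\sim\mu$ and $x_0\sim\nu$ independently. By step 4 the empirical measures converge almost surely to $\lambda$. Given $s_0$ and the inputs, $y_t$ is fixed while $x_0$ still has law $\nu$. So $\mathbb E|y_t-h(x_t)|^2\ge V_t\ge V$. Averaging over $t$ and using the continuity of $C$ and $h$ gives

$$\int|C(s)-h(x)|^2\,d\lambda\ge V .$$

This holds for every ergodic stationary $\lambda$, and hence for every stationary law. Theorem 2(i) now proves (a) for arbitrary initial states.

**Step 6: The upper bound.**

Choose $k$ with $V_k<V+\varepsilon/2$. Build a delay line of length $k-1$ by $r^1_{t+1}=\tanh u_t$ and $r^{j+1}_{t+1}=\tanh r^j_t$. For $t\ge k-1$ the pair $(r_t,u_t)$ determines the last $k$ inputs.

Tanh networks with one hidden layer are dense in $L^2$ of every finite Borel measure [18]. So one further group of neurons and a linear readout give $y_t=\hat h(u_{t-k},\dots,u_{t-1})$ with $\mathbb E|\hat h-h_k|^2<\varepsilon/2$.

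Given the inputs before time $t-k$, the squared error at time $t$ has expectation $\Psi(x_{t-k})$, where $\Psi(x)=\mathbb E|\hat h(w)-h(g_wx)|^2$ is continuous. Apply the strong law for bounded martingale differences on each residue class modulo $k$. The average error converges almost surely to

$$\int\Psi\,d\nu=V_k+\mathbb E|\hat h-h_k|^2<V+\varepsilon .$$

q. e. d.

**Corollary 2.** *Let the system be admissible.*

*(i) It can be approximated by networks (2) with arbitrarily small long-run error if and only if $\mathbb E|h(x_t)-h(x'_t)|^2\to0$. Here the two trajectories receive the same inputs and start independently with law $\nu$.*

*(ii) If all maps $g(\cdot,u)$ preserve one probability measure, then $V$ is the variance of $h$ under it, so a constant output is optimal.*

*(iii) Every network (2) has $\sup_t|y_t-h(x_t)|\ge\sqrt V$ for almost every input sequence.*

*Proof.* The expectation in (i) is $2V_t$. In (ii) the preserved measure is $\nu$, so $h_k$ is constant. Part (iii) follows from theorem 5(a). q. e. d.

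For examples, let $U$ be an interval longer than $2\pi$. Part (ii) applies to the rotations $\varphi_{t+1}=\varphi_t+\alpha(u_t)$ of the circle, for every nonconstant analytic $\alpha$. It also applies to the expanding maps $\varphi_{t+1}=2\varphi_t+u_t$ and to the kicked rotor $p_{t+1}=p_t+\kappa\sin\varphi_t+u_t$, $\varphi_{t+1}=\varphi_t+p_{t+1}$ on the torus.

A dissipative example on the unit circle is $x_{t+1}=R(u_t)\Lambda x_t/|\Lambda x_t|$, where $R(u)$ rotates by $u$ and $\Lambda=\operatorname{diag}(2,\tfrac12)$. The lines spanned by two trajectories approach each other almost surely [19, ch. II], so $V=0$ for $h(x)=xx^\top$. For $h(x)=x$, the symmetry $x\mapsto-x$ gives $h_k=0$ and $V=1$. A tanh network can follow the line through $x_t$, but it cannot retain the one additional bit that orients it.

**Remark 2.** *The continuity of the readout is needed.* Take the rotation with $\alpha(u)=\log(\tfrac12\operatorname{sech}^2u)$, $\varphi_0=0$ and $h=e^{i\varphi}$, for which $V=1$. Two neurons realize

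$$\xi_{t+1}=\tfrac12\bigl(\tanh(u_t+\xi_t)-\tanh u_t\bigr),\qquad\xi_0=\delta\in(0,1).$$

By the mean value theorem, $0<\xi_t\le2^{-t}\delta$ and $\log(\xi_{t+1}/\xi_t)=\alpha(u_t+\vartheta_t\xi_t)$ with $0<\vartheta_t<1$. Since $|\alpha'|\le2$, the readout $e^{i\log(\xi_t/\delta)}$ stays within $4\delta$ of $e^{i\varphi_t}$ for all times and all inputs. It has no continuous extension to $\xi=0$.

**Remark 3.** *Unlike the theorem of [1], theorem 5 does not hold for every continuous sigmoid.* Take $\alpha(u)=u$ with bounded $U$, and again $h=e^{i\varphi}$. Choose a continuous sigmoid that agrees with $a$, $a^2$ and $a+\sin a$ on three long disjoint intervals, up to positive factors and additive constants. One layer then computes $\cos u$, $\sin u$ and products of bounded variables exactly. A network that holds $e^{i\varphi_{t-1}}$ and $e^{iu_{t-1}}$ at time $t$ can therefore update both without error. Further neurons, which do not feed back, approximate $e^{i\varphi_{t+1}}=e^{i\varphi_{t-1}}e^{iu_{t-1}}e^{iu_t}$ uniformly [18].

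## 6 Conclusion

For admissible systems we have determined how far the universal approximation theorem of [1] extends to an infinite horizon when the activation is tanh or logistic. The optimal long-run mean square error is the feedforward error $V$, and no choice of size, weights or continuous readout lowers it. For these systems, forgetting the initial state is necessary as well as sufficient for approximation.

The proof gives no bound on how long a network of given size can stay below $V$. It also does not cover leaky or gated units, dependent inputs, or systems that are only smooth. These cases remain open.
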